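\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\poly}{\mathrm{poly}}

\title{Distributed Partitioned Optimization Beyond the Condition Number:\\
A Sharp Round Complexity for the Cycle of Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed partitioned optimization, each agent holds a function of a few scalar variables. For a cycle of $n$ cliques of size $k$, Chezhegov et al.\ constructed a communication matrix with condition number $\Theta(k)$. It yields accuracy $\eps$ in $O(\sqrt{\kappa k}\ln(1/\eps))$ rounds, where $\kappa$ is the condition number of the local functions. Even a perfectly conditioned matrix would only reduce this guarantee to $O(\sqrt\kappa\ln(1/\eps))$. We show that $O((1+\sqrt{\kappa/k})\ln(1/\eps))$ rounds suffice. For long cycles, large $\kappa/k$ and high accuracy, we determine the complexity with its constant: it equals $(1+o(1))\sqrt{2\kappa/(k+2)}\ln(1/\eps)$. The method attaining it sends messages of logarithmically many bits, and the lower bound covers all deterministic algorithms. This method applies to general networks, where it replaces the square root of the condition number of the communication matrix by a coupling radius, which can be much smaller than one.
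\end{abstract}

\noindent\emph{Keywords:} convex optimization, decentralized algorithms, partially separable functions, communication complexity, lower bounds.

\section{Introduction}

In distributed optimization, agents connected by a network minimize the sum of their objectives by exchanging messages with neighbors. For smooth strongly convex objectives with condition number $\kappa$, the reference methods are MSDA \cite{scaman} and OPAPC \cite{kovalev}. They need $O(\sqrt{\kappa\chi}\ln(1/\eps))$ rounds, where $\chi\ge1$ is the condition number of the communication matrix. The lower bounds behind their optimality \cite{arjevani,scaman} use local functions of high dimension.

We study partitioned problems, in which the total number of variables is large but a local function involves only some of them. Chezhegov et al.\ \cite{source} assign a subgraph to each variable and assemble the Laplacians of these subgraphs into one matrix $\mW$. Their main theorem treats a cycle of $n$ cliques of size $k$. There $\chi(\mW)=\Theta(k)$, against $\Theta(n^2k^2)$ for the ordinary Laplacian, and the resulting complexity is $O(\sqrt{\kappa k}\ln(1/\eps))$.

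Separate subgraphs for separate variables also appear in \cite{mota,bianchi}. Ding et al.\ \cite{ding} obtain linear rates for message passing on graph-structured problems. Yarmoshik et al.\ \cite{yarmoshik} treat local and shared variables through affine constraints, and their worst-case optimal bounds retain the factor $\sqrt{\kappa\chi}$. Exponential decay of sensitivity, which explains why local algorithms exist, is established in \cite{rebeschini,brown,shin}. Accelerated gradient sliding \cite{lan} can make exchanges between cliques rare, but it still needs order $\sqrt\kappa\ln(1/\eps)$ exchanges inside them. We know of no earlier bound for the cycle of cliques that is smaller than $\sqrt\kappa\ln(1/\eps)$ by a power of $k$ uniformly in $n$, and of no matching lower bound.

The spectral approach has two shortcomings here. It cannot go below $\sqrt\kappa$, because $\chi\ge1$. It also charges for every node that holds a variable. We show that a node whose function has a single argument contributes its strong convexity and, to leading order, costs nothing. Larger cliques therefore make the problem easier. For $\kappa\ge k$ we improve the bound of \cite{source} by a factor of $k$. On long cycles we prove that no further improvement is possible, even in the leading constant when $\kappa/k$ is large.

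Several ingredients are classical. Our iteration is a Peaceman--Rachford splitting \cite{lions} written in the wave variables of teleoperation \cite{niemeyer}, which were used for optimization with delays in \cite{hatanaka}. Piecewise linear models of separable terms were used in \cite{hochbaum}, and coding of successive differences in \cite{tsitsiklis}. The lower bound uses the pointer jumping argument of \cite{nisan}. Related recursive encodings into low-dimensional convex programs appear in \cite{chan,assadi}, and pointer jumping across a long network appears in \cite{nanongkai}.

Section~\ref{sec:general} presents the method for a general network. Section~\ref{sec:ring} contains the main result, Theorem~\ref{th:main}, on the cycle of cliques. Three auxiliary proofs are deferred to the Appendix.

\subsection{Notation}

There are $m$ nodes and $n$ variables. We put $\Lambda=\kappa-1$, $M=2mnκ$ and $\lambda=\ln M$, and take $\eps\le1/2$. The letter $C$ stands for a sufficiently large absolute constant, and $\poly$ for a factor of at most $M^{C}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The norm $\|\cdot\|$ is Euclidean, $\be_\ell$ is a coordinate vector, and $\partial_\ell$ is the derivative in the variable $x^\ell$.

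\section{Partitioned optimization with private nodes}\label{sec:general}

\subsection{The problem and the coupling radius}

As in \cite{source}, the problem is
\[
\min_{x\in\R^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i\big(x^{[\cN_i]}\big),
\]
where node $i$ of a graph $\cG$ holds a function $f_i$ of the scalar variables $x^\ell$, $\ell\in\cN_i$. For each $\ell$, the set $\cV^\ell=\{i:\ell\in\cN_i\}$ has $m_\ell\ge2$ elements and induces a connected subgraph $\cG^\ell$. After scaling, each $f_i$ is $1$-strongly convex and $\kappa$-smooth in its own variables, and $\|\nabla f_i(0)\|_\infty\le1$. The minimizer is $x_*$.

The graph, the sets $\cN_i$ and $\kappa$ are common knowledge. In one round, every node sends one message along each incident edge. Local computation is free. An algorithm has \emph{accuracy} $\eps$ if every node $i$ outputs each $x_*^\ell$, $\ell\in\cN_i$, with error at most $\eps$.

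For each $\ell$ choose a \emph{center} $c_\ell\in\cV^\ell$. Let $d_{i\ell}$ be the distance from $i$ to $c_\ell$ in $\cG^\ell$, and let $D=\max d_{i\ell}$. Let $\cC^\ell$ consist of the nodes $i\in\cV^\ell\setminus\{c_\ell\}$ with $|\cN_i|\ge2$. If there are none, let it consist of one neighbor of $c_\ell$ in $\cG^\ell$. The nodes in $\cP^\ell=\cV^\ell\setminus(\cC^\ell\cup\{c_\ell\})$ are called \emph{private}. Their functions depend on $x^\ell$ alone. Define the \emph{coupling radius} $r$ and the number $\varrho$ by
\[
r^2=\max_\ell\frac1{m_\ell}\sum_{i\in\cC^\ell}d_{i\ell}^2,\qquad \varrho=r\sqrt{\kappa-1}.
\]
Private nodes count in the denominator but not in the sum.

\begin{theorem}\label{th:general}
Suppose that $\varrho\ge C\lambda(D+\lambda^7)$. There is a deterministic algorithm that has accuracy $\eps$ after
\[
\Big(1+O\big(\lambda^4/\sqrt\varrho\big)\Big)\,(\varrho+D)\,\Big(\ln\frac1\eps+O(\lambda)\Big)
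\]
rounds. In each round and for each $\ell$, it sends $O(\lambda)$ bits along every edge of a spanning tree of $\cG^\ell$.
\end{theorem}

On any fixed network the hypothesis holds for all large $\kappa$, and the leading term is $r\sqrt\kappa\ln(1/\eps)$.

\subsection{Example}

Take two adjacent nodes that both depend on $x^1$ and $x^2$. For $\ell=1,2$, attach to the $\ell$-th of them a path of $p$ nodes that depend on $x^\ell$. Each $\cG^\ell$ is a path, so $\chi(\mW)=\Theta(p^2)$ and the spectral bound is $O(p\sqrt\kappa\ln(1/\eps))$. With the two original nodes as centers, $r^2=1/(p+2)$. For large $\kappa$, the leading term in Theorem~\ref{th:general} is $\sqrt{\kappa/(p+2)}\ln(1/\eps)$.

\subsection{The method and its convergence}

The functions $h_i=f_i-\frac12\|\cdot\|^2$ are convex and $\Lambda$-smooth. Call a pair $e=(i,\ell)$ with $i\in\cC^\ell$ a \emph{line}, and write $e\sim\ell$ and $d_e=d_{i\ell}$. Put
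\[
\gamma=\frac1{\varrho+D},\qquad a_e=\Lambda\sinh^2(\gamma d_e),\qquad
\omega_e=\Lambda\sinh(\gamma d_e)\cosh(\gamma d_e),\qquad \omega^\ell=\sum_{e\sim\ell}\omega_e .
\]
The hypothesis of Theorem~\ref{th:general} gives $\Lambda\ge1$, since $r\le D$. Hence $1/\poly\le\Lambda\gamma\le\omega_e\le2\Lambda$. From $\sinh z\le z/(1-z)$ for $0\le z<1$ we get $\sinh(\gamma d_e)\le d_e/\varrho$. Therefore $b_\ell=m_\ell-\sum_{e\sim\ell}a_e\ge0$, and
\[
G_\ell(z)=b_\ell z+\sum_{i\in\cP^\ell}h_i'(z)
\]
is nondecreasing. With $p_e=\partial_\ell h_i(x_*)+a_ex_*^\ell$, the optimality conditions read
\begin{equation}\label{eq:opt}
\partial_\ell h_{c_\ell}(x_*)+G_\ell(x_*^\ell)+\sum_{e\sim\ell}p_e=0 .
\end{equation}

The center $c_\ell$ does not know $G_\ell$. It uses a continuous nondecreasing substitute $\widehat G_\ell$, called a \emph{table}, which may change with time. Each line carries two sequences of \emph{waves} $\alpha_e(t)$ and $\beta_e(t)$, equal to zero for $t<0$. At step $t$, every node $i$ that is not private finds $x_i\in\R^{\cN_i}$ from
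\begin{align}
\partial_\ell h_i(x_i)+(a_e+\omega_e)x_i^\ell&=\alpha_e(t-d_e) &&\text{if $e=(i,\ell)$ is a line},\label{eq:line}\\
\partial_\ell h_i(x_i)+\widehat G_\ell(x_i^\ell)+\omega^\ell x_i^\ell&=\sum_{e\sim\ell}\beta_e(t-d_e)&&\text{if } i=c_\ell .\label{eq:center}
\end{align}
There is one equation for each $\ell\in\cN_i$. The left side is the gradient of a $\Lambda\gamma$-strongly convex function, so the solution exists and is unique. Set $v_\ell=x_{c_\ell}^\ell$, $g_\ell=\widehat G_\ell(v_\ell)$ and, for $e=(i,\ell)$,
\begin{equation}\label{eq:waves}
\beta_e(t)=2\omega_ex_i^\ell-\alpha_e(t-d_e),\qquad \alpha_e(t)=2\omega_ev_\ell-\beta_e(t-d_e).
\end{equation}
A tilde marks the deviation from the target value. The targets of $\alpha_e$, $\beta_e$, $v_\ell$, $g_\ell$ are $\omega_ex_*^\ell+p_e$, $\omega_ex_*^\ell-p_e$, $x_*^\ell$, $G_\ell(x_*^\ell)$, respectively. With $q=\exp(-\gamma)$, define the energy
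\[
E_t=\sum_e\frac1{4\omega_e}\sum_{j=1}^{d_e}\Big(q^{2j}\tilde\alpha_e(t-j)^2+q^{2(j-d_e)}\tilde\beta_e(t-j)^2\Big).
\]

\begin{lemma}\label{lem:energy}
For arbitrary past waves and arbitrary tables, step $t$ satisfies
\[
q^{-2}E_{t+1}\le E_t-\sum_\ell\tilde v_\ell\tilde g_\ell .
\]
If $E_t\le R^2$ and $-\sum_\ell\tilde v_\ell\tilde g_\ell\le R^2$, then also
\begin{equation}\label{eq:seed}
\sum_\ell|\tilde v_\ell|\,|\tilde g_\ell|=O\big(R^2/\sqrt\gamma\big),\qquad |\tilde v_\ell|,\,|\tilde g_\ell|\le\poly\cdot R .
\end{equation}
\end{lemma}

\begin{proof}
Let $u_i=x_i-x_*^{[\cN_i]}$ and $w_i=\nabla h_i(x_i)-\nabla h_i(x_*)$. The sums over $j$ telescope:
\[
q^{-2}E_{t+1}-E_t=\sum_e\frac{\tilde\alpha_e(t)^2-\tilde\beta_e(t-d_e)^2}{4\omega_e}
+\sum_e\frac{q^{-2d_e}\tilde\beta_e(t)^2-q^{2d_e}\tilde\alpha_e(t-d_e)^2}{4\omega_e}.
\]
By \eqref{eq:waves}, a term of the first sum equals $\tilde v_\ell(\omega_e\tilde v_\ell-\tilde\beta_e(t-d_e))$. By \eqref{eq:opt} and \eqref{eq:center}, the terms with $e\sim\ell$ add up to $-\tilde v_\ell(\tilde g_\ell+w_{c_\ell}^\ell)$.

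In the second sum fix $e=(i,\ell)$ and write $u=u_i^\ell$, $w=w_i^\ell$. By \eqref{eq:line} and \eqref{eq:waves}, $\tilde\alpha_e(t-d_e)=\omega_eu+(w+a_eu)$ and $\tilde\beta_e(t)=\omega_eu-(w+a_eu)$. The definitions of $a_e$ and $\omega_e$ give
\begin{align*}
q^{-d_e}\tilde\beta_e(t)-q^{d_e}\tilde\alpha_e(t-d_e)&=-2\cosh(\gamma d_e)\,w,\\
q^{-d_e}\tilde\beta_e(t)+q^{d_e}\tilde\alpha_e(t-d_e)&=2\sinh(\gamma d_e)\,(\Lambda u-w).
\end{align*}
So the term equals $w^2/\Lambda-uw$. Convexity and smoothness of $h_i$ imply $\langle u_i,w_i\rangle\ge\|w_i\|^2/\Lambda$. Adding all the terms, we obtain
\[
q^{-2}E_{t+1}+\frac1\Lambda\sum_\ell(w_{c_\ell}^\ell)^2\le E_t-\sum_\ell\tilde v_\ell\tilde g_\ell .
\]
This proves the first claim.

Under the hypotheses of the second claim, the right side is at most $2R^2$. Since $\gamma D\le1$, the powers of $q$ in the energy are bounded above and below by constants. Thus $\sum_e(\tilde\alpha_e(t)^2+\tilde\beta_e(t-d_e)^2)/\omega_e=O(R^2)$. We have
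\[
2\omega_e\tilde v_\ell=\tilde\alpha_e(t)+\tilde\beta_e(t-d_e),\qquad
\tilde g_\ell=-w_{c_\ell}^\ell+\frac12\sum_{e\sim\ell}\big(\tilde\beta_e(t-d_e)-\tilde\alpha_e(t)\big).
\]
The first identity gives $\sum_\ell\omega^\ell\tilde v_\ell^2=O(R^2)$. The second, with the Cauchy--Schwarz inequality and $\omega^\ell\ge\Lambda\gamma$, gives $\sum_\ell\tilde g_\ell^2/\omega^\ell=O(R^2/\gamma)$. Together these imply \eqref{eq:seed}.
\end{proof}

With exact tables we would have $\tilde v_\ell\tilde g_\ell\ge0$. The next lemma, proved in Appendix~\ref{app:table}, shows that a table with about $1/\delta$ entries violates this inequality only at order $\delta^2$.

\begin{lemma}\label{lem:table}
Let $0<\delta\le1$, $0<2\xi\le S$ and $v,g\in\R$. Let $G$ be nondecreasing, with $G(z+\xi)-G(z)\le M\xi$ for all $z$. Using $O(\ln(S/\xi))$ successive batches of $O(\delta^{-1}\ln(S/\xi))$ evaluations of $G$ in $[v-2S,v+2S]$, one can build a continuous nondecreasing $\widehat G$ with the following property. Whenever $|v-z_*|\le S$ and $|g-G(z_*)|\le S$, all $z\in\R$ satisfy
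\[
(z-z_*)\big(\widehat G(z)-G(z_*)\big)\ge-\big(\delta|v-z_*|+\xi\big)\big(\delta|g-G(z_*)|+3M\xi\big).
\]
\end{lemma}

The tables are small enough to be rebuilt in the background, so the iteration never waits for the private nodes.

\begin{proof}[Proof of Theorem~\ref{th:general}]
Divide time into epochs of $\lceil1/\gamma\rceil$ rounds, with one preliminary epoch before $t=0$. Put
\[
\delta=C_1\lambda^2\gamma,\qquad \eta=C_2\delta^2\gamma^{-3/2},\qquad R_t=R_0\exp\big(-(1-\eta)\gamma t\big).
\]
In an epoch that starts at time $t$, let $\xi$ be the largest power of two not exceeding $M^{-C_0}R_t$, and let $\lfloor\cdot\rfloor$ round down to a multiple of $\xi$. The constants $C_0,C_1,C_2\ge1$ and $C$ are chosen in this order. No factor $\poly$ in the error estimates depends on them. The hypothesis of the theorem gives $\delta\le1$ and $\sqrt\gamma\le\eta\le1/2$, and we have $\eta=O(\lambda^4/\sqrt\varrho)$. Over two consecutive epochs, $R_t$ and $\xi$ change by bounded factors.

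All targets are at most $\poly$ in absolute value. So we can fix $R_0=\poly$ such that $E_0\le R_0^2$ and the values $v_\ell=g_\ell=0$ satisfy \eqref{eq:seed} with $R=R_0$.

\emph{Waves.} Use a breadth-first tree of $\cG^\ell$ rooted at $c_\ell$. In round $t$, each node sends its parent the sum of the numbers last received from its children and of its own $\lfloor\beta_e(t)\rfloor$, if it has one. At step $t$ the center then knows $\sum_{e\sim\ell}\lfloor\beta_e(t-d_e)\rfloor$ and uses it in \eqref{eq:center}. The number $\lfloor v_\ell\rfloor$ travels down the tree. It reaches node $i$ in time for step $t+d_e$, and the node computes $\alpha_e(t)=2\omega_e\lfloor v_\ell\rfloor-\beta_e(t-d_e)$ from its own records.

\emph{Tables.} During each epoch the center builds the table for the next one. It applies Lemma~\ref{lem:table} to
\[
\bar G_\ell(z)=b_\ell z+\sum_{i\in\cP^\ell}\big\lfloor h_i'(\lfloor z\rfloor)\big\rfloor ,
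\]
which satisfies the assumptions of the lemma and $|\bar G_\ell-G_\ell|\le M\xi$. The pair $(v,g)$ is $(v_\ell,g_\ell)$ from the first step of the epoch, or $(0,0)$ in the preliminary epoch. We take $S=\poly\cdot R_t$ in accordance with \eqref{eq:seed}. A batch of evaluations is pipelined down and up the tree in $O(D+\lambda/\delta)$ rounds. The table therefore takes $O(\lambda D+\lambda^2/\delta)$ rounds, which is at most $1/\gamma$ when $C_1$ and $C$ are large.

\emph{Convergence.} We show by induction that $E_t\le R_t^2$ and that step $t$ satisfies \eqref{eq:seed} with $R=R_t$. Compare step $t$ with an ideal step from the same past waves. The ideal step rounds nothing, and it shifts each table by the constant $G_\ell(x_*^\ell)-\bar G_\ell(x_*^\ell)$. Apply Lemma~\ref{lem:table} with $z_*=x_*^\ell$, and apply \eqref{eq:seed} to the pairs from which the tables were built. For the ideal step this gives
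\[
-\sum_\ell\tilde v_\ell\tilde g_\ell\le O\big(\delta^2R_t^2/\sqrt\gamma\big)+\poly\cdot\xi R_t\le\eta\gamma R_t^2 ,
\]
provided $C_0$ and $C_2$ are large. By Lemma~\ref{lem:energy}, the ideal step satisfies \eqref{eq:seed} and has new energy at most $q^2(1+\eta\gamma)R_t^2$.

The actual equations differ from the ideal ones by additive constants of size $O(M\xi)$. By strong convexity, the solutions $x_i$ differ by at most $\poly\cdot\xi$. The same then holds for the new waves, by \eqref{eq:waves}, and for $g_\ell$, by \eqref{eq:center}. For large $C_0$, the actual step therefore satisfies \eqref{eq:seed} with at most twice the constants of Lemma~\ref{lem:energy}, and
\[
E_{t+1}\le q^2(1+2\eta\gamma)R_t^2\le R_{t+1}^2 .
\]
This completes the induction. The nodes output $\lfloor v_\ell\rfloor$ once $\poly\cdot R_t\le\eps$, which happens at $t\le(1+2\eta)\gamma^{-1}(\ln(1/\eps)+O(\lambda))$. The preliminary epoch and the final broadcast add $O(1/\gamma)$ rounds.

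\emph{Message size.} A tree edge carries two streams in each direction, one for waves and one for tables. Every number in a stream is a multiple of the current $\xi$. It lies within $\poly\cdot R_t$ of a fixed number of size at most $\poly$, namely $x_*^\ell$, a sum of targets of the $\beta_e$, or a sum of values $h_i'(x_*^\ell)$. Successive numbers in a stream belong to the same or adjacent epochs. Their difference is thus $\xi$ times an integer of size $M^{O(1)}$, and only this integer is sent.
\end{proof}

\section{Sharp complexity: cycle of cliques}\label{sec:ring}

The network of \cite{source} consists of $n$ cliques with $k\ge2$ nodes each. One node of each clique is its \emph{hub}, and the hubs form a cycle. Hub $\ell$ depends on $x^{\ell-1},x^\ell,x^{\ell+1}$, with indices modulo $n$. The other nodes of clique $\ell$ depend on $x^\ell$. We assume $n\ge16$. Taking hub $\ell$ as $c_\ell$ gives $m_\ell=k+2$, $D=1$ and
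\[
\varrho=\sqrt{\frac{2(\kappa-1)}{k+2}} .
\]
Let $T_*$ be the least number of rounds in which a deterministic algorithm with $B$-bit messages has accuracy $\eps$ on all instances. The content of the messages is unrestricted.

\begin{theorem}\label{th:main}
The following statements hold for the cycle of cliques.
\begin{enumerate}
\item[(i)] For all $k$ and $\kappa$, a first-order method with $O(1)$ real numbers per message finds $x$ with $f(x)-f(x_*)\le\eps\,(f(0)-f(x_*))$ in $O\big((1+\sqrt{\kappa/k})\ln(1/\eps)\big)$ rounds.
\item[(ii)] If $\kappa\ge k$ and $\eps\le(MB)^{-C}$, then $T_*=\Omega\big(\min\{\varrho,\ n/\ln(nB)\}\ln(1/\eps)\big)$.
\item[(iii)] Let $C\lambda\le B\le\varrho^{O(1)}$, and let $\varrho/\lambda^8$, $n/(\varrho\ln\varrho)$ and $\lambda^{-1}\ln(1/\eps)$ tend to infinity. Then
\[
T_*=(1+o(1))\sqrt{\frac{2\kappa}{k+2}}\,\ln\frac1\eps .
\]
\item[(iv)] If $\ln\ln(M/\eps)=o(\ln n)$, then $T_*\le n^{1+o(1)}$ for every $B\ge1$.
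\end{enumerate}
\end{theorem}

For instance, let $n=\kappa=k^2$. The coefficient of $\ln(1/\eps)$ is $O(\kappa^{3/4})$ in \cite{source}, whereas its true value is $(\sqrt2+o(1))\kappa^{1/4}$. Part (iv) shows that a term close to $n$ has to be present in (ii). We derive the theorem from Lemmas \ref{lem:step}--\ref{lem:short} at the end of the section.

\begin{remark}
The gain cannot come from a smaller condition number alone. Giving the clique edges weight $1/k$ produces a Laplacian of $\cG^\ell$ with eigenvalues $0$, $1$ and $2\pm\sqrt{3-2/k}$. This makes $\chi(\mW)$ bounded, yet the resulting bound $O(\sqrt\kappa\ln(1/\eps))$ still exceeds (i) by a factor of $\sqrt k$ when $\kappa\ge k$.
\end{remark}

We begin with (i). Let $g_\ell(z)=\sum_{i\in\cP^\ell}h_i(z)$ and $h(x)=f(x)-\sum_\ell g_\ell(x^\ell)$. The functions $g_\ell$ are convex. The function $h$ is $\mu_h$-strongly convex and $L_h$-smooth, with $\mu_h=k+2$ and $L_h=3\kappa+k$. A clique can evaluate $g_\ell'$ at $k$ points at once. This yields an inexact version of Nesterov's gradient mapping \cite{nesterov} in a constant number of rounds.

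\begin{lemma}\label{lem:step}
Suppose that hub $\ell$ knows $y^\ell$ for every $\ell$. In $O(1)$ rounds with $O(1)$ real numbers per message, the hubs find their coordinates of vectors $x^+$ and $d$ such that, for all $z\in\R^n$,
\begin{equation}\label{eq:map}
f(z)\ge f(x^+)+\langle d,z-y\rangle+\frac{\|d\|^2}{4L_h}+\frac{\mu_h}2\|z-y\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In two rounds hub $\ell$ learns $\partial_\ell h(y)$ and $p=\partial_\ell f(y)$. If $p=0$, it sets $(x^+)^\ell=y^\ell$. Otherwise let
\[
\psi(s)=\big(\partial_\ell h(y)+g_\ell'(y^\ell-sp)\big)/p .
\]
This function is nonincreasing and $kL_h$-Lipschitz, and $\psi(0)=1$. So the root $s_0$ of $\psi(s)=L_hs$ lies between $1/((k+1)L_h)$ and $1/L_h$. Among the $O(k\ln k)$ points $(1+1/k)^j/((k+1)L_h)$ in this interval, let $s$ be the largest with $\psi(s)\ge L_hs$. Then $s\le s_0\le(1+1/k)s$, and
\[
L_hs\le\psi(s)\le L_hs_0+kL_h(s_0-s)\le3L_hs .
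\]
To find $s$, the hub broadcasts $y^\ell$, $p$ and the current range of $j$. Each of the $k$ nodes takes one of $k$ evenly spaced candidates. It receives from all private nodes their derivatives at that candidate and reports the sum to the hub. Such a stage takes $O(1)$ rounds and divides the range by $k$, so $O(1)$ stages suffice. The hub sets $(x^+)^\ell=y^\ell-sp$.

Put $d^\ell=\partial_\ell h(y)+g_\ell'((x^+)^\ell)$. Then $d^\ell=\zeta_\ell(y-x^+)^\ell$ for some $\zeta_\ell\in[L_h,3L_h]$. Strong convexity and smoothness of $h$ at $y$, with convexity of the $g_\ell$ at $x^+$, give
\[
f(z)\ge f(x^+)+\langle d,z-x^+\rangle-\frac{L_h}2\|x^+-y\|^2+\frac{\mu_h}2\|z-y\|^2 .
\]
Now \eqref{eq:map} follows from $\zeta-L_h/2\ge\zeta^2/(4L_h)$ for $\zeta\in[L_h,3L_h]$.
\end{proof}

For the lower bounds, assume $\kappa\ge k$ and fix an even $s$ with $8\le s\le n/2$. Put $\sigma=(k+2)/s$ and $\Lambda'=\min\{\kappa-1,ks^2\}$. In the \emph{base instance}, private nodes hold $\frac12(x^\ell)^2$ and hub $\ell$ holds
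\[
\frac12\big\|(x^{\ell-1},x^\ell,x^{\ell+1})\big\|^2+\frac\sigma2(x^\ell)^2+\frac{\Lambda'}4\big(x^{\ell+1}-x^{\ell-1}\big)^2 .
\]
Let $\mH$ be the Hessian of the sum. Fix hubs $\ell_1$ and $\ell_2=\ell_1+s$, and let $\mA$ be the $2\times2$ submatrix of $\sigma\mH^{-1}$ on these indices.

\begin{lemma}\label{lem:green}
All entries of $\mA$ lie in $[\tau,1]$, where $\tau=\exp(-s/\varrho-2)/(3s^2)$.
\end{lemma}

\begin{proof}
Let $a=k+2+\sigma$ and let $\mathbf Z$ be the cyclic shift. Then $\mH=(a+\Lambda')\mI-\frac{\Lambda'}2(\mathbf Z^2+\mathbf Z^{-2})\succeq a\mI$. Hence $\mA_{12}\le\mA_{11}=\mA_{22}\le\sigma/a\le1$.

Define $\nu>0$ by $\sinh^2\nu=a/(2\Lambda')$. The same difference operator on $\mathbb Z$ has the fundamental solution $\Gamma(j)=\exp(-\nu|j|)/\sqrt{a^2+2a\Lambda'}$ for even $j$ and $\Gamma(j)=0$ for odd $j$, as substitution shows. Periodizing it, and using $a\le2(k+2)$ and $\Lambda'\le(k+2)s^2$, we get
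\[
\mA_{12}=\sigma\sum_{j\in\mathbb Z}\Gamma(s+jn)\ge\sigma\Gamma(s)\ge\frac{\exp(-\nu s)}{3s^2}.
\]
Finally, $\nu\le\sqrt{a/(2\Lambda')}\le(1+1/s)\max\{1/\varrho,1/s\}$. Since $\varrho^2\ge1/2$, this gives $\nu s\le s/\varrho+2$.
\end{proof}

We perturb the base instance at these two hubs. For $p=1,2$, hub $\ell_p$ subtracts $\sigma\int_0^{x^{\ell_p}}\varphi_p(z)\,dz$ from its function, where $\varphi_p$ is $1$-Lipschitz and $|\varphi_p|\le1/\kappa$. The instance remains admissible because $1+2\sigma\le k\le\kappa$. If $u\in\R^2$ solves
\begin{equation}\label{eq:fixed}
u=\mA\big(\varphi_1(u_1),\varphi_2(u_2)\big)^\top ,
\end{equation}
then $x_*=\sigma\mH^{-1}\sum_p\varphi_p(u_p)\be_{\ell_p}$ is the minimizer, and $(x_*^{\ell_1},x_*^{\ell_2})=u$.

\begin{remark}\label{rem:local}
Take $\varphi_2=0$ and either $\varphi_1=0$ or $\varphi_1=1/\kappa$. The two values of $x_*^{\ell_2}$ differ by at least $\tau/\kappa$, and hub $\ell_2$ cannot distinguish the instances in fewer than $s$ rounds. So even with unbounded messages, accuracy $\eps$ requires $\min\{n/2,\ \varrho(\ln(1/\eps)-C\lambda)\}-8$ rounds. In particular, the method in (i) has optimal order when $\kappa\ge k$, $\eps\le M^{-2C}$ and $n\ge\varrho\ln(1/\eps)$.
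\end{remark}

That argument stops at $n/2$ rounds. To continue it for arbitrarily small $\eps$, we force information to cross the cycle many times. Consider the following \emph{pointer jumping} problem. Every string $w$ of length $j-1$ over $\{0,\dots,N-1\}$, $1\le j\le H$, has a label $\pi(w)$ in the same alphabet. Player 1 knows the labels with $j$ odd, and player 2 those with $j$ even. The labels determine a string $w^*$ of length $H$ by $w_j^*=\pi(w_1^*\dots w_{j-1}^*)$. The next lemma is a variant of the bound in \cite{nisan} and is proved in Appendix~\ref{app:pointer}.

\begin{lemma}\label{lem:pointer}
Let $N=3c+9$. Suppose that the players deterministically exchange $H$ alternating messages of $c$ bits each, with player 2 speaking first. Then the messages do not always determine $w_H^*$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For $\kappa\ge k$ and every even $s$ with $8\le s\le n/2$,
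\[
T_*\ge s\left(\frac{\ln(1/(\kappa\eps))}{s/\varrho+C\ln(sB)}-5\right).
\]
\end{lemma}

\begin{proof}
Take an algorithm with accuracy $\eps$ and $T$ rounds. Put
\[
J=\lceil T/s\rceil,\quad H=J+3,\quad c=4sB,\quad N=3c+9,\quad \vartheta=\frac\tau{16N},\quad t_j=\frac{\vartheta^j}\kappa .
\]

\emph{Encoding.} Let $p(j)=1$ for odd $j$ and $p(j)=2$ for even $j$. To a string $w$ assign the point $U(w)=\sum_jw_jt_j\mA\be_{p(j)}\in\R^2$. Suppose that two strings of equal length first differ at position $j$. By Lemma~\ref{lem:green}, their points differ in each coordinate by at least
\begin{equation}\label{eq:sep}
\tau t_j-N\sum_{j'>j}t_{j'}\ge14Nt_{j+1}.
\end{equation}
To a string $w$ of length $j-1$ attach a trapezoid function on $\R$, centered at the coordinate $U(w)_{p(j)}$. It equals $\pi(w)t_j$ within distance $2Nt_j$ of the center, vanishes beyond distance $6Nt_j$, and is linear in between. Its slopes are at most $1/4$ in absolute value. Let $\varphi_p$ be the sum of the trapezoids with $p(j)=p$. It depends only on the labels of player $p$.

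By \eqref{eq:sep}, trapezoids with the same $j$ have disjoint supports. If $w'$ extends a string $w$ of length $j-1$, then
\[
\|U(w')-U(w)\|_\infty+6Nt_{j+1}\le Nt_j(1+8\vartheta)\le2Nt_j .
\]
So the support of each trapezoid lies in the flat top of every trapezoid of the same player that belongs to a proper prefix. Consequently the sloped parts are disjoint, $\varphi_p$ is $1$-Lipschitz, and $|\varphi_p|\le N\sum_jt_j\le1/\kappa$.

The same inequality places $u=U(w^*)$ in the flat tops of all proper prefixes of $w^*$. Hence $\varphi_p(u_p)=\sum_{j:\,p(j)=p}w_j^*t_j$, and $u$ solves \eqref{eq:fixed}. If $\eps\le t_{H+1}$, then by \eqref{eq:sep} the output of hub $\ell_1$ determines $w^*$.

\emph{Simulation.} Divide the run into $J$ phases of $s$ rounds. Let \emph{block} $j$ of player $p$ be the $2sB$ bits that leave clique $\ell_p$ during phase $j$. All functions outside the two cliques are known to both players, and the cliques are at distance $s$. Therefore block $j$ of a player is determined by that player's labels and by blocks $1,\dots,j-1$ of the other player.

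Let message $j$ consist of blocks $j-1$ and $j$ of its sender, whichever exist. After $J+1$ messages all blocks are known, and player 1 can compute the output of hub $\ell_1$. If $\eps\le t_{H+1}$, player 1 can then announce $w_H^*$ in message $J+2$ or $J+3$, since $N\le2^c$. This contradicts Lemma~\ref{lem:pointer}.

Thus $\kappa\eps>\vartheta^{J+4}$, which gives $\ln(1/(\kappa\eps))<(T/s+5)\ln(1/\vartheta)$. It remains to note that $\ln(1/\vartheta)\le s/\varrho+C\ln(sB)$.
\end{proof}

The last lemma handles short cycles by a recursive cutting-plane method. Its proof is in Appendix~\ref{app:short}.

\begin{lemma}\label{lem:short}
For every $B\ge1$ and every integer $1\le H\le\log_2n$, we have $T_*\le n^{1+1/H}\big(C\ln(M/\eps)\big)^{H+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Let $\theta=\sqrt{\mu_h/(2L_h)}$. Start from $x=v=0$ and repeat Nesterov's step. Put $y=(x+\theta v)/(1+\theta)$, obtain $x^+$ and $d$ from Lemma~\ref{lem:step}, and put $v^+=(1-\theta)v+\theta y-\theta d/\mu_h$. Adding \eqref{eq:map} at $z=x$ and $z=x_*$ with weights $1-\theta$ and $\theta$ gives
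\[
f(x^+)-f(x_*)\le(1-\theta)\big(f(x)-f(x_*)\big)-\langle d,(1-\theta)x+\theta x_*-y\rangle-\frac{\|d\|^2}{4L_h}-\frac{\theta\mu_h}2\|y-x_*\|^2 .
\]
Convexity of the squared norm gives
\[
\frac{\mu_h}2\|v^+-x_*\|^2\le\frac{(1-\theta)\mu_h}2\|v-x_*\|^2+\frac{\theta\mu_h}2\|y-x_*\|^2-\theta\langle d,(1-\theta)v+\theta y-x_*\rangle+\frac{\|d\|^2}{4L_h}.
\]
In the sum of these inequalities the inner products cancel, by the choice of $y$. So $f(x)-f(x_*)+\frac{\mu_h}2\|v-x_*\|^2$ contracts by the factor $1-\theta$ at each step. Its initial value is at most $2(f(0)-f(x_*))$, and $1/\theta=O(1+\sqrt{\kappa/k})$.

(ii) In Lemma~\ref{lem:lower} take the largest even $s\le\min\{n/2,\ 8+\varrho\ln(nB)\}$. The denominator is then $O(\ln(nB))$. By the assumption on $\eps$, the numerator is at least $\frac12\ln(1/\eps)$ and the fraction is at least $10$.

(iii) Here $\kappa/k\to\infty$, so $\varrho\sim\sqrt{2\kappa/(k+2)}$. The upper bound is Theorem~\ref{th:general}, because every edge lies in at most two graphs $\cG^\ell$. For the lower bound, note that $\ln\varrho\le\lambda=o(\ln(1/\eps))$. We can therefore choose an even $s\le n/2$ with $s/(\varrho\ln\varrho)\to\infty$ and $s=o(\varrho\ln(1/\eps))$. Then $\ln(sB)=o(s/\varrho)$, and Lemma~\ref{lem:lower} gives $T_*\ge(1-o(1))\varrho\ln(1/\eps)$.

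(iv) Apply Lemma~\ref{lem:short} with $H=\big\lceil\sqrt{\ln n/\ln\ln(M/\eps)}\,\big\rceil$.
\end{proof}

\begin{remark}
The proofs of (ii) and (iii) do not need the groups to be cliques. Each group may be any connected graph on $k$ nodes, provided in (iii) that its nodes are within distance $o(\varrho/\lambda)$ of the hub. The complexity stays the same, although $\chi(\mW)$ may be much larger than $k$.
\end{remark}

\section{Conclusion}

With scalar variables, private nodes lower the round complexity of a partitioned problem, even when they raise the condition number of its communication matrix. On long cycles of cliques the optimal coefficient of $\ln(1/\eps)$ is asymptotically $\sqrt{2\kappa/(k+2)}$. Our upper bounds do not cover high-dimensional blocks of variables. We also leave open the exact order on short cycles, a randomized version of Lemma~\ref{lem:lower}, and the question of which other networks make the coupling radius tight.

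\appendix

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

Let $Y=\{0\}\cup\{\pm\xi(1+\delta)^j:0\le j\le j_0\}$, where $j_0$ is the least index with $\xi(1+\delta)^{j_0}>S$. Two consecutive points of $Y$ that enclose a number $y$ are at most $\delta|y|+\xi$ apart.

Evaluate $G$ on $v+Y$, and call the extreme points $z_{\min}$ and $z_{\max}$. For each level $y\in g+Y$ with $G(z_{\min})\le y<G(z_{\max})$, use bisection to find $s_y<s_y'\le s_y+\xi$ with $G(s_y)\le y<G(s_y')$. The bisections run in parallel, which gives the stated number of batches. Let $\widehat G$ interpolate $G$ linearly between all evaluated points, and let it be constant on either side of $[z_{\min},z_{\max}]$.

Let $z_-\le z_*<z_+$ be consecutive evaluated points. Then $z_+-z_-\le\delta|v-z_*|+\xi$. Let $y<G(z_*)\le y'$ be consecutive levels. We claim that $G(z_+)\le y'+M\xi$. This is clear if $G(z_{\max})\le y'$. Otherwise the bisection for $y'$ was performed and $s_{y'}'>z_*$. Then $G(z_+)\le G(s_{y'}')\le G(s_{y'})+M\xi\le y'+M\xi$.

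Likewise $G(z_-)\ge y-M\xi$. This is clear if $G(z_{\min})>y$. Otherwise $s_y<z_*$, and $G(z_-)\ge G(s_y)\ge G(s_y')-M\xi>y-M\xi$. Hence
\[
G(z_+)-G(z_-)\le\delta|g-G(z_*)|+3M\xi .
\]
For $z\notin[z_-,z_+]$, the product $(z-z_*)(\widehat G(z)-G(z_*))$ is nonnegative by monotonicity. For $z\in[z_-,z_+]$, its absolute value is at most $(z_+-z_-)(G(z_+)-G(z_-))$. \qed

\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

View the strings as the vertices of a tree. Before message $j$ we maintain a string $w$ of length $j-1$ and two sets $X$ and $Y$. The set $X$ consists of labelings of the vertices in the subtree of $w$ that belong to the owner of $w$. The set $Y$ consists of labelings of the other player's vertices in this subtree. We require two properties:
\begin{enumerate}
\item[(a)] the densities of $X$ and $Y$ among all such labelings are at least $1/2$ and $1/4$, respectively;
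\item[(b)] each labeling in $X$ or $Y$ has a fixed extension to a full input, such that all pairs of these inputs produce the same first $j-1$ messages and make $w$ a prefix of $w^*$.
\end{enumerate}
For $j=1$ take all inputs.

Message $j$ is sent by the player who does not own $w$. Restrict $Y$ to the labelings that produce the most frequent message. Its density is now at least $2^{-c-2}$. It is contained in the product of its projections to the $N$ subtrees of the children of $w$. So at most $c+2$ of these projections have density below $1/2$.

Since $X$ has density at least $1/2$, there are at least $N/3=c+3$ values $a$ such that $X$ contains at least a quarter of the labelings with $\pi(w)=a$. If $j=H$, two such values give inputs with the same messages and different $w_H^*$, as required.

If $j<H$, choose such an $a$ for which the projection of $Y$ to the subtree of $wa$ has density at least $1/2$. Replace $w$ by $wa$. The new $X$ is this projection of $Y$. The new $Y$ is the projection of the part of the old $X$ with label $a$, and it has density at least $1/4$. Fixing one preimage for each projected labeling preserves (b). \qed

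\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

We combine nested decomposition \cite{birge} with the center of gravity method of Levin and Newman. We use Gr\"unbaum's theorem \cite{grunbaum}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm{e}$ of its volume.

Let $\lambda'=\ln(M/\eps)$ and $b=\lceil n^{1/H}\rceil$, so that $n\le b^H\le n^2$. Assume $f_i(0)=0$. Restrict all variables to $[-M,M]$, which is harmless because $\|x_*\|\le\|\nabla f(0)\|\le M$. Partition the cycle recursively into arcs. An arc of level $0$ is one clique, an arc of level $j$ is a union of at most $b$ arcs of level $j-1$, and the whole cycle has level $H$.

At most four variables $z$ are used both inside and outside an arc $I$. Let $\Phi_I(z)$ be the minimum of the sum of the functions in $I$ over their other variables. Put $\eta_0=\eps^2/(4n^3)$ and $\eta_j=b\eta_{j-1}+\eta_0$, so that $\eta_j\le2b^j\eta_0$. A \emph{call} at $z$ to an arc $I$ of level $j$ must give its first hub an affine minorant of $\Phi_I$ on the box whose value at $z$ is at least $\Phi_I(z)-\eta_j$. At level $0$ the hub collects rounded values and derivatives in $T_0=O(\lambda')$ rounds.

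At level $j\ge1$ we have $\Phi_I(z)=\min_u\Psi(z,u)$. Here $\Psi$ is the sum of the functions $\Phi$ of the subarcs, and $u$ ranges over a box of dimension at most $4b$. The first hub keeps a convex body, initially this box. At iteration $t$ it calls all subarcs in parallel at $(z,u_t)$, where $u_t$ is the centroid of the body. The sum $a_t$ of the answers is an affine minorant of $\Psi$ with $a_t(z,u_t)\ge\Psi(z,u_t)-b\eta_{j-1}$. The hub then discards all $u$ with $a_t(z,u)>a_t(z,u_t)$. By induction, all slopes at level $j$ are at most $b^j\cdot\poly$.

Let $\widehat\Psi=\max_ta_t$, and let $\hat u$ minimize $\widehat\Psi(z,\cdot)$ over the box. Shrink the box toward $\hat u$ by the factor $(\eps/M)^{C}$. By Gr\"unbaum's theorem, after $O(b\lambda')$ iterations the body has smaller volume than the shrunken box. So some point of the shrunken box was discarded, and the bound on the slopes yields
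\begin{equation}\label{eq:cut}
\widehat\Psi(z,\hat u)\ge\min_ta_t(z,u_t)-\frac{\eta_0}2\ge\Phi_I(z)-b\eta_{j-1}-\frac{\eta_0}2 .
\end{equation}
If some $a_t$ does not depend on $u$, the hub stops at once and \eqref{eq:cut} holds trivially.

The function $z'\mapsto\min_u\widehat\Psi(z',u)$ is a convex minorant of $\Phi_I$, and the hub returns a tangent to it at $z$. Its slope is a convex combination of the $z$-slopes of the $a_t$, which maintains the bound on the slopes. All functions involved are thus $\poly$-Lipschitz. Rounding queries and coefficients to $O(\lambda')$ bits, and lowering the constant term to keep a minorant, costs at most another $\eta_0/2$.

With pipelining of single bits, a call of level $j$ takes
\[
T_j\le O(b\lambda')\,\big(b^j+b\lambda'+T_{j-1}\big)
\]
rounds. By induction, $T_j\le(O(1)\,b\lambda')^{j+1}$.

To produce a solution, call the whole cycle and fix $u$ at the rounded query with the least value $a_t(z,u_t)$. By \eqref{eq:cut} and $\widehat\Psi\le\Psi$, this choice loses at most $\eta_H$ in the objective. Proceed in the same way in all subarcs in parallel, down to level $1$. The total loss is at most $\sum_{j=1}^Hb^{H-j}\eta_j\le2Hn^2\eta_0\le\eps^2/2$, so strong convexity gives $\|x-x_*\|\le\eps$. The number of rounds is $O(\sum_jT_j)\le n^{1+1/H}(C\lambda')^{H+1}$. \qed

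\end{document}
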